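# Tracking Moving Boundaries in Sleeping Sensor Networks: The Accuracy-Power Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

A sensor saves energy by sleeping, but it can then neither measure nor be reached until its timer expires. This paper determines, up to constants, the power such a network needs to track a moving boundary. The field is planar and piecewise constant, and a sufficiently dense lattice of sensors observes it in Gaussian noise. The boundary has speed at most $v$ and satisfies a box-counting bound of dimension one, whose constant must be large enough for the lower bounds.

A worst-case, time-averaged mean-squared error $\varepsilon$ requires $\Theta(v\varepsilon^{-2})$ readings but $\Theta(v\varepsilon^{-5/2})$ wake-ups per unit time. One hierarchical protocol attains both rates, so the optimal trade-off is $\mathrm{MSE}\asymp(v/\mathrm{Power})^{2/5}$. If the boundary also satisfies a uniform Assouad dimension bound $a\in(1,2]$, the optimal wake-up rate is $\Theta(v\varepsilon^{-3+1/a})$. For $a=1$ it is $\Theta(v\varepsilon^{-2}\log^2(1/\varepsilon))$.

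## 1 Introduction

Many sensor networks are deployed to follow an edge, such as the rim of a spill or the front of a fire. Nowak and Mitra [1] studied the static version of this task for boundaries of box-counting dimension one. They argued that accuracy and communication energy obey $\mathrm{MSE}\sim1/\mathrm{Energy}$, and gave a hierarchical algorithm that nearly attains this law. They noted that the law leaves out the cost of finding which sensors lie on the boundary. They closed by raising the problem of a boundary that changes slowly in time.

Their law suggests an answer to that problem. A picture of accuracy $\varepsilon$ costs $1/\varepsilon$ messages and becomes stale after time $\varepsilon/v$. The power should therefore be $v/\varepsilon^2$, giving $\mathrm{MSE}\sim(v/\mathrm{Power})^{1/2}$.

This calculation assumes that the right sensors are awake at the right moments. But a listening radio consumes energy [2], so sensors switch off and set a timer. Each must decide how long to sleep before it learns what the boundary will do. We show that this changes the exponent. For the box-counting class, the optimal law is

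$$\mathrm{MSE}\asymp\Big(\frac{v}{\mathrm{Power}}\Big)^{2/5}.$$

The exponent has a geometric explanation. A box-counting bound limits the total amount of boundary, but not its concentration. All the permitted detail at scale $\varepsilon$ fits in one patch of side $\sqrt\varepsilon$. Without breaking the speed limit, such patches can grow from unobserved specks, one every $\varepsilon/v$ time units, at unpredictable places in a strip of width $\sqrt\varepsilon$. So $\varepsilon^{-3/2}$ sensors must wake every $\varepsilon/v$ time units, although almost all of them will have nothing to do. We construct such fields, and we give a protocol showing that no field is harder.

The same analysis covers every degree of concentration. The table lists the optimal rates per unit time. The Assouad parameter $a$ is defined in Section 2.

| Boundary class | Readings | Wake-ups |
|---|---|---|
| Box-counting bound only ($a=2$) | $v\varepsilon^{-2}$ | $v\varepsilon^{-5/2}$ |
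| $1<a<2$ | $v\varepsilon^{-2}$ | $v\varepsilon^{-3+1/a}$ |
| $a=1$ | $v\varepsilon^{-2}$ | $v\varepsilon^{-2}\log^2(1/\varepsilon)$ |

The size of the boundary sets the cost of measuring it, while its greatest local concentration sets the cost of being ready to measure it. The lower bounds hold even with noiseless readings and a free central controller.

### 1.1 Related Work

The static theory with a fixed design is developed in [1, 3]. Backcasting [4] uses a coarse preview to activate sensors near the boundary. Castro, Willett and Nowak [5] proved a lower bound for adaptive sampling of piecewise constant functions, and approached it under an extra condition excluding cusps. We take the dyadic hierarchy from [1] and coarse-to-fine activation from [4, 5]. Our reading rate has the exponent that [5] suggests for a static problem in three dimensions. In those works, however, the field stands still and any location can be sampled on demand. Repeating them in time, with all sensors listening for instructions, takes at least of order $v\varepsilon^{-3}$ wake-ups per unit time.

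The timer model is that of Fuemmeler and Veeravalli [6] (see also [7]), who design sleep policies for a point target with Markov dynamics. Awake time is also the cost measure in the theory of radio networks [8]. Contour tracking protocols appear in [9], and active learning of drifting concepts in [10]. We know of no earlier matching bounds for tracking a nonparametric boundary with sleeping sensors.

Two standard devices enter the proofs. The monitoring test divides its effort among contrast levels by Levin's work-investment strategy [11]; see [12] for a related testing problem. The hard fields use a form of Matérn thinning. For Assouad dimension, see [13].

## 2 Problem Formulation and Approach

### 2.1 Fields and protocols

Let $D=[0,1]^2$, and let the horizon $T$ be any positive integer multiple of $1/v$. Write $N(E,\eta)$ for the least number of axis-parallel squares of side $\eta$ that cover $E$.

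For $a\in[1,2]$ and $M\ge4$, the class $\mathcal F(a,M,v)$ consists of the measurable fields $\theta:D\times[0,T]\to[0,1]$ for which there are nonempty compact sets $\Gamma_t\subset D$ with these properties.

- **(F1)** The Hausdorff distance between $\Gamma_t$ and $\Gamma_{t'}$ is at most $v|t-t'|$.
- **(F2)** $\theta$ is locally constant off $\Gamma=\{(x,t):x\in\Gamma_t\}$.
- **(F3)** For all $t$, all $\eta\le1$, and every square $Q$ of side $s\ge\eta$,
$$N(\Gamma_t,\eta)\le M/\eta,\qquad N(\Gamma_t\cap Q,\eta)\le M(s/\eta)^a .$$

The first inequality in (F3) is the box-counting condition. The second is the Assouad condition, which is automatic for $a=2$. Lipschitz graphs satisfy it with $a=1$. The number of regions and their values are unknown, and no minimum contrast is assumed. The set $\Gamma_t$ may include specks and hairlines. The field does not react to the network.

There are $n=4^j$ sensors, at the centers of the cells of the $\sqrt n\times\sqrt n$ grid. A *reading* by sensor $x$ at time $t$ is $\theta(x,t)$ plus fresh $\mathcal N(0,\sigma^2)$ noise.

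A sensor *wakes* only when its timer expires. It may then take readings and exchange messages with other awake sensors and with a destination that is always on. It then resets its timer and sleeps. These actions are treated as instantaneous, as is natural for slow motion, and clocks are synchronized. Protocols may be randomized.

The destination maintains an estimate $\hat\theta(\cdot,t)$ from what it has received by time $t$. Its error is

$$\mathrm{MSE}=\frac1T\,\mathbb E\int_0^T\!\!\int_D(\hat\theta-\theta)^2\,dx\,dt .$$

Let $R$ and $W$ be the expected numbers of readings and wake-ups in the whole network, divided by $T$. All three quantities are taken in the worst case over the class.

In the proofs we rescale time so that $v=1$. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ depend only on $a,M,\sigma$.

### 2.2 The tracking protocol

Fix a dyadic $\varepsilon\in[n^{-1/2},1/2]$. The protocol restarts at integer times, so we describe it on the space-time cube $D\times[0,1]$. It runs one *tracker* for each dyadic resolution $\delta\in[\varepsilon,1]$. Coarse trackers have few sensors and can afford to wake them often. They supply the estimate while finer trackers wait for their sensors.

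The *leader* of a dyadic square is its lower-left sensor. Let $\theta^\delta(x,t)$ be the value of the field at the leader of the $\delta$-square containing $x$. Tracker $\delta$ takes readings only at these leaders.

Each $\delta$-square has a *crew* of $O(g(\delta))$ sensors.

- If $a=1$, the crew is the leader alone, $g(\delta)=1$, and sensors communicate directly.
- If $a>1$, the crew consists of the leaders of the $\varepsilon$-squares along the bottom and left edges, and $g(\delta)=\delta/\varepsilon$. The crews within a dyadic square of side $r$ form a grid, on which a message travels in $O(r/\varepsilon)$ hops of length $\varepsilon$.

A *cube* is the product of a dyadic square, its base, and a dyadic time interval of the same length $r\ge\delta$. Its crew is the union of the crews in its base. Its clusterhead is the leader of the base. Given positive integers $p(r,\delta)$, with $p(\delta,\delta)=1$, tracker $\delta$ follows three rules.

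1. **Opening.** The unit cube is opened at time $0$. An open cube of side $\delta$ is *terminal* and takes no readings. A larger open cube runs the test below. It is *monitoring* until the test raises an alarm, and *waiting* afterwards.
2. **Check-ins.** The crew of an open cube of side $r$ wakes at every multiple of $r/p(r,\delta)$. The cube closes when its time interval ends, which is one of these times.
3. **Splitting.** At the first check-in after an alarm, the cube closes. Each of its eight children whose time interval has not ended is opened. This happens at once if that interval has begun, and at its beginning otherwise.

At every moment the bases of a tracker's open cubes partition $D$.

**The test.** Put $\gamma=1/2$ if $a=1$, and $\gamma=(1-1/a)/2$ otherwise. For a cube of side $r=2^k\varepsilon>\delta$, set

$$J=\lceil(1+\gamma)k\rceil\le 2k,\qquad B=1+\lceil13\sigma^2\rceil .$$

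At opening, the clusterhead averages $Bk2^J$ of its own readings and clips the result to $[0,1]$. Call this value $\mu$.

For each $i=1,\dots,J$, it draws a Poisson process of *probes of type $i$*, with intensity $2^{J-i}/r^3$, on the remaining part of the cube. At a probe $(x,t)$, the leader of the $\delta$-square containing $x$ averages $Bk2^i$ readings and reports to the clusterhead. An alarm is raised if this average differs from $\mu$ by more than $2\cdot2^{-i/2}$.

**Timers.** The whole crew of a cube is awake when it opens. Indeed, a cube other than the unit cube opens either at a check-in of its parent, or at the moment when all open cubes over its base end. So the probe and check-in times can be announced at opening, to relays as well. Each sensor sets its timer for its earliest duty in any tracker. No sleeping sensor is ever contacted.

**Output.** Clusterheads send the destination each value $\mu$ and the first alarm of each cube. At $(x,t)$, the destination selects the smallest $\delta$ whose open cube there is not waiting. Such a $\delta$ exists because tracker $1$ never waits. The output is $\mu$ if the selected cube is monitoring, and $0$ if it is terminal.

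## 3 Upper Bound on the Tracking Error

The properties of the test are proved in Section 7.1.

**Lemma 1.** *Suppose tracker $\delta$ opens a cube of side $r=2^k\varepsilon>\delta$. Conditionally on the past:*

1. *The expected numbers of probes and readings are $O(2^{(1+\gamma)k})$ and $O(k^22^{(1+\gamma)k})$.*
2. *If the cube misses $\Gamma$, the probability of an alarm is at most $2^{-6k}$.*
3. *The integral of $(\theta^\delta-\mu)^2$ over the monitoring part of the cube has expectation $O(k2^{-(1+\gamma)k}r^3)$.*

By (F1) and (F3), each time layer of thickness $r$ contains $O(1/r)$ cubes of side $r$ that meet $\Gamma$. Let $m_r$ be the expected number of cubes of side $r$ opened by a given tracker. Lemma 1(2) gives $m_{r/2}\le8(Cr^{-2}+m_r/64)$. Since $m_1=1$,

$$m_r\lesssim r^{-2}.\tag{1}$$

The concentration of the boundary enters through

$$A(r,\delta)=\frac1r\min\Big\{\Big(\frac r\delta\Big)^a,\ \frac1\delta\Big\}.$$

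Sums over $(r,\delta)$ below range over dyadic pairs with $\varepsilon\le\delta<r\le1$.

**Proposition 2.** *For every field in $\mathcal F(a,M,1)$,*

$$\mathrm{MSE}\lesssim\varepsilon+\sum_{r,\delta}\frac{\delta^2A(r,\delta)}{p(r,\delta)}.\tag{2}$$

*Proof.* Let $V_\delta=\{(x,t):\operatorname{dist}(x,\Gamma_t)\le5\delta\}$. By (F1), it contains every cube of side at most $2\delta$ that meets $\Gamma$. In particular $\theta^\delta=\theta$ outside $V_\delta$. The set $V_1$ is the whole unit cube.

Consider a point $(x,t)$ at which tracker $\delta$ is selected. The squared error there is at most $1$, and there are four cases.

*The point is outside $V_\delta$ and its cube is monitoring.* The squared error is $(\theta^\delta-\mu)^2$. Only $k$ trackers test cubes of side $r=2^k\varepsilon$. By (1) and Lemma 1(3), these points contribute at most

$$C\sum_kk^22^{-(1+\gamma)k}\,2^k\varepsilon\lesssim\varepsilon .$$

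*The point is outside $V_\delta$ and its cube is terminal.* The parent cube, of side $2\delta=2^k\varepsilon$, misses $\Gamma$ and raised an alarm. By (1) and Lemma 1(2), such parents have total expected volume at most $C\sum_k2^{-6k}2^k\varepsilon\lesssim\varepsilon$.

*The point is in $V_\delta$ and $\delta=\varepsilon$.* By (F3), $V_\varepsilon$ has volume $O(\varepsilon)$.

*The point is in $V_\delta$ and $\delta>\varepsilon$.* Then tracker $\delta/2$ is waiting at $(x,t)$. After reindexing, it suffices to bound the volume of $V_{2\delta}$ within the waiting parts of the cubes of tracker $\delta$.

A cube of side $r$ waits for time at most $r/p(r,\delta)$. Apply (F3) to its base, enlarged by $10\delta$ on each side. At any instant, $V_{2\delta}$ occupies area $O(\delta^2rA(r,\delta))$ of the base. Multiplying the time, the area and (1) gives the sum in (2). ∎

## 4 Accuracy-Power Trade-off

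Define

$$w_a(\varepsilon)=\begin{cases}\varepsilon^{-3+1/a},&1<a\le2,\\ \varepsilon^{-2}\log^2(1/\varepsilon),&a=1.\end{cases}$$

**Theorem 3 (achievability).** *Let $0<\varepsilon\le1/2$ and $n\ge C\varepsilon^{-2}$. There is a protocol that, over $\mathcal F(a,M,v)$, has*

$$\mathrm{MSE}\le\varepsilon,\qquad R\le Cv\varepsilon^{-2},\qquad W\le Cv\,w_a(\varepsilon).$$

*It sends the destination at most $Cv\varepsilon^{-2}$ messages per unit time in expectation, and needs none in return. If $a>1$, messages between sensors use hops of length at most $\varepsilon$, and $W$ includes the relays.*

**Theorem 4 (converse).** *There is an absolute constant $M_0$, and there are $c,\varepsilon_0>0$ depending only on $a$, such that the following holds for all $M\ge M_0$, $\varepsilon\le\varepsilon_0$, $\sigma\ge0$ and $n$. Suppose a protocol has $\mathrm{MSE}\le\varepsilon$ over $\mathcal F(a,M,v)$. Then:*

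1. *$W\ge cv\,w_a(\varepsilon)$.*
2. *$R\ge cv\varepsilon^{-2}$, even if sensors can be woken on demand.*
3. *If the times and places of readings do not depend on the data, then $R\ge cv\varepsilon^{-3}$.*
4. *If the expected squared error is at most $\varepsilon$ at every instant, for every field, then $W\ge cv\varepsilon^{-3}$.*

Let a reading cost $e_R>0$ and a wake-up cost $e_W>0$, so that $\mathrm{Power}=e_RR+e_WW$. The two theorems give the least power for accuracy $\varepsilon$ in a dense network:

$$\mathrm{Power}\asymp v\big(e_R\,\varepsilon^{-2}+e_W\,w_a(\varepsilon)\big).$$

For fixed costs and $a>1$, this is $\mathrm{MSE}\asymp(v/\mathrm{Power})^{a/(3a-1)}$. The box-counting class has exponent $2/5$. Free wake-ups would give $1/2$, and fixed schedules cannot do better than $1/3$.

We prove Theorem 3 here and Theorem 4 in Section 5. It suffices to obtain $\mathrm{MSE}\lesssim\varepsilon$ for dyadic $\varepsilon$, and then decrease $\varepsilon$ by a constant factor.

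### 4.1 Cost of readings and reports

By (1) and Lemma 1(1),

$$R\lesssim\sum_kk\,(2^k\varepsilon)^{-2}\,k^22^{(1+\gamma)k}\lesssim\varepsilon^{-2}.$$

Each tested cube sends at most two messages to the destination. Their expected number is at most $C\sum_{r,\delta}r^{-2}\lesssim\varepsilon^{-2}$.

### 4.2 Cost of wake-ups

If $a=1$, each probe wakes at most two sensors, for a total of $O(\varepsilon^{-2})$. If $a>1$, a probe in a cube of side $2^k\varepsilon$ wakes $O(2^k)$ sensors. The total is then

$$O\Big(\varepsilon^{-2}\sum_{k\le\log_2(1/\varepsilon)}k2^{\gamma k}\Big)=O(w_a(\varepsilon)),$$

because $\gamma<1-1/a$.

A cube of side $r$ has a crew of $O(g(\delta)r^2/\delta^2)$ sensors. By (1), openings and check-ins cause $O\big(\sum_{r,\delta}g(\delta)p(r,\delta)/\delta^2\big)$ wake-ups. Terminal cubes are absorbed in the terms with $r=2\delta$. To balance this cost against (2), put

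$$S=\sum_{r,\delta}\sqrt{g(\delta)A(r,\delta)},\qquad p(r,\delta)=\bigg\lceil\frac{\delta^2S}{\varepsilon}\sqrt{\frac{A(r,\delta)}{g(\delta)}}\bigg\rceil .$$

The sum in (2) is then at most $\varepsilon$, and

$$\sum_{r,\delta}\frac{g(\delta)p(r,\delta)}{\delta^2}\le\frac{S^2}{\varepsilon}+C\varepsilon^{-2}\log(1/\varepsilon).$$

If $a=1$, then $A(r,\delta)=1/\delta$, so $S\lesssim\varepsilon^{-1/2}\log(1/\varepsilon)$.

If $a>1$, then $A(r,\delta)$ is largest at $r=\delta^{1-1/a}$, where it equals $\delta^{-2+1/a}$. It decays geometrically over dyadic $r$ on both sides. Hence

$$S\lesssim\varepsilon^{-1/2}\sum_\delta\delta^{-1/2+1/(2a)}\lesssim\varepsilon^{-1+1/(2a)}.$$

In both cases $S^2/\varepsilon\lesssim w_a(\varepsilon)$. This proves Theorem 3. ∎

## 5 Lower Bounds for All Protocols

We average over random fields in the class. Let $\delta$ be the dyadic number in $[C_0\varepsilon,2C_0\varepsilon)$, where $C_0$ is a large constant. A *cell* is a dyadic square of side $\delta$.

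A *pulse* occupies one cell during one dyadic time interval of length $\delta$. It is an open disc about the center of the cell, with radius $\frac12\operatorname{dist}(t,\delta\mathbb Z)$ at time $t$. Its space-time volume is $\pi\delta^3/48$. Each pulse has an independent value, uniform on $\{1/2,1\}$. The field is $0$ outside the pulses.

Fix all randomness except the value of one pulse. The two resulting runs of a protocol agree until a reading falls in that pulse. If none does, their outputs are identical. Therefore:

> **(U)** Pulses that are never read contribute expected squared error at least $1/16$ per unit of expected volume. The same holds per unit area at any fixed time.

### 5.1 Readings

Choose one of the $1/\delta$ rows of cells uniformly, and fill it with pulses at all times. Take $\Gamma_t$ to be the union of their circles. This field satisfies (F1)–(F3) with $a=1$, and hence with every $a$.

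There are $T/\delta^2$ pulses, and each reading falls in at most one. So (U) gives

$$\mathrm{MSE}\ge c\delta(1-R\delta^2).$$

If the readings are placed independently of the data, at most $\delta RT$ fall in the chosen row on average. Then $\mathrm{MSE}\ge c\delta(1-R\delta^3)$. With $C_0$ large, parts 2 and 3 of Theorem 4 follow.

### 5.2 The hard fields

**Flashes.** Let $Q$ be a dyadic square of side $r$ in the strip $H_r=[0,1]\times[r,2r]$. Subdivide it repeatedly. At step $i$, each retained square retains $2^{\lfloor ai\rfloor-\lfloor a(i-1)\rfloor}\in\{2,4\}$ of its children, chosen uniformly.

This leaves a set $F$ of cells with $\frac12(r/\delta)^a\le|F|\le(r/\delta)^a$. Every cell of $Q$ is equally likely to belong to $F$. A *flash* in $Q$ during a time slot $I$ fills the cells of $F$ with pulses throughout $I$.

To respect the speed limit, each cell of $F$ also contributes a point to $\Gamma_t$, called a *seed*, when $t\notin I$. Its position depends on the *lag* $u=\operatorname{dist}(t,I)$.

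- At $u=\ell-\delta$, for dyadic $\ell\in[\delta,r]$, the seed is at the center of the cell's ancestor of side $\ell$. Between these lags it moves linearly.
- For $u\ge r-\delta$, it moves down from the center of $Q$ at unit speed. It stops on the base line $[0,1]\times\{0\}$, which it reaches before $u=3r$.

Let $\Gamma_t$ be the union of the base line and all seeds and circles. Each piece moves at speed at most $1$, so (F1) and (F2) hold.

The field ignores the seeds. One could instead give them a value of their own, after bending their paths slightly to miss the finitely many sensors. No reading would change.

**Scales.** We choose a set $\Lambda$ of dyadic scales and a power of two $K$.

- If $a>1$, let $\Lambda=\{r\}$, where $\delta^{1-1/a}\le r<2\delta^{1-1/a}$, and let $K=1/r$. Then $|F|\asymp1/\delta$.
- If $a=1$, let $\log_2(1/\delta)\le K<2\log_2(1/\delta)$ and $\Lambda=\{r:K\delta\le r\le1/2\}$. Then $|F|=r/\delta$ and $|\Lambda|\asymp K$.

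For $r\in\Lambda$, divide time into slots of length $r/K\ge\delta$, and number the $1/r$ squares of $H_r$ from left to right. In both cases,

$$\frac{|F|\delta^2}{Kr}\asymp\frac{\delta}{|\Lambda|},\qquad \frac{K|\Lambda|}{\delta^2}\asymp w_a(\delta),\tag{3}$$

and the first quantity is the same for all $r\in\Lambda$.

**Placement.** Each pair (square $i$, slot $j$) is *proposed* independently with probability $1/(10K)$, with its own independent set $F$. Two distinct pairs of the same scale *conflict* if

$$m:=|i-i'|+1\le K\quad\text{and}\quad|j-j'|\le K/m^3.$$

A proposal becomes a flash unless it conflicts with a proposal in the same or an earlier slot. At most $\sum_{m\le K}2(1+K/m^3)\le5K$ pairs can block it. It therefore succeeds with probability at least $1/2$.

**Lemma 5.** *Every realization of this field satisfies (F3) with an absolute constant $M_0$. So does a field consisting of a single flash.*

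The proof is in Section 7.2.

### 5.3 Wake-ups

Fix $r\in\Lambda$, and let $W_r$ be the wake-up rate in $H_r$, averaged over the random field. Then $\sum_rW_r\le W$.

The strip contains $TK/\delta^2$ pairs (cell, slot). Each belongs to a proposal with probability

$$q=\frac{|F|\delta^2}{10Kr^2},$$

and to a flash with probability at least $q/2$. Call a pair *attended* if some sensor in the cell wakes during the slot. The expected number of attended pairs is at most $TW_r$.

This is where timers matter. A sensor's first wake-up in a slot was scheduled before the slot began. The field before that time is independent of the proposals for this slot in $H_r$. Hence attendance is independent of membership in a proposal.

The expected number of unattended pairs in flashes is therefore at least

$$qT\Big(\frac{K}{2\delta^2}-W_r\Big).$$

Each such pair contains unread pulses of total volume $\pi\delta^2r/(48K)$. By (U),

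$$\mathrm{MSE}\ge c\sum_{r\in\Lambda}\frac{|F|\delta^2}{Kr}\Big(\frac12-\frac{\delta^2W_r}{K}\Big).$$

If $W\le K|\Lambda|/(4\delta^2)$, then (3) makes the right side at least $c'\delta$. This exceeds $\varepsilon$ for large $C_0$. So $W\gtrsim w_a(\delta)\asymp w_a(\varepsilon)$, proving part 1.

For part 4, run the protocol on the zero field. Choose a dyadic slot of length $\delta$ with at most $W\delta$ expected wake-ups. Now put a single flash in that slot, with $a=1$ and $r=1/2$.

The field before the slot is unchanged. So the set of attended cells has the same distribution as before, and it is independent of $F$. Each of the $1/(4\delta^2)$ cells of the square lies in $F$ with probability $2\delta$. Applying (U) at the middle of the slot gives an error of at least $c\delta(1-4W\delta^3)$. Thus $W\gtrsim\varepsilon^{-3}$, and Theorem 4 is proved. ∎

## 6 Conclusions and Open Problems

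For moving boundaries of box-counting dimension one, the energy needed is not proportional to the length of the description. In the worst case, wake-ups must exceed the optimal number of readings by a factor of order $\varepsilon^{-1/2}$. An Assouad bound $a>1$ reduces this factor to $\varepsilon^{-(1-1/a)}$, and $a=1$ reduces it to $\log^2(1/\varepsilon)$. Isolated specks are not essential to the polynomial cost: Section 7.3 obtains the same lower bound, for $1<a<2$, with connected boundaries of bounded length.

Several questions remain. The upper bound for $a=1$ covers Lipschitz graphs, but we have not shown that its logarithms are necessary for that smaller class. The protocol uses known values of $v,a,M$ and $\sigma$, and assumes reliable links and synchronized clocks. It would be useful to know which of these assumptions can be removed at no cost in rate.

## 7 Appendix

### 7.1 Proof of Lemma 1

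The expected number of probes is at most $2^J-1$. The expected number of readings is at most $(J+1)Bk2^J$. This gives part 1.

Put $h_i=2^{-i/2}$. An average of $Bk2^i$ readings errs by more than $h_i$ with probability at most

$$2e^{-Bk/(2\sigma^2)}\le2^{-8k}.$$

If the cube misses $\Gamma$, the field is constant on it. An alarm then requires such an error in $\mu$ or in some probe. This has probability at most $2^J2^{-8k}\le2^{-6k}$, giving part 2.

For part 3, condition on $\mu$ and let $E_i=\{|\theta^\delta-\mu|>3h_i\}$. A probe of type $i$ in $E_i$ raises an alarm with probability at least $1/2$. The probes that would do so form a Poisson process on $E_i$ of intensity at least $\lambda_i=2^{J-i}/(2r^3)$.

The volume of $E_i$ that elapses between opening and the first alarm thus exceeds $y$ with probability at most $e^{-\lambda_iy}$. Its expectation is at most $1/\lambda_i$.

For $z\in[0,1]$, considering the least $i$ with $z>3h_i$ shows that

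$$z^2\le9h_J^2+18\sum_{i=1}^Jh_i^2\,\mathbf 1\{z>3h_i\}.$$

Apply this with $z=|\theta^\delta-\mu|$ and integrate. The expected integral is at most $(9+36J)2^{-J}r^3$. ∎

### 7.2 Proof of Lemma 5

All constants in this subsection are absolute. It suffices to treat dyadic $\eta\le s\le1$. Fix a time $t$ and a square $Q'$ of side $s$.

The base line and all flashes of scale $r\le\eta$ lie below height $2\eta$. Together they contribute $O(s/\eta)$ to $N(\Gamma_t\cap Q',\eta)$. We may therefore consider only scales $r>\eta$, and only flashes with lag below $3r$.

**One flash.** Let $G$ be its set of circles or seeds. It lies in the $r\times2r$ column formed by its square and the space below. We claim that

$$N(G\cap Q',\eta)\lesssim(s/\eta)^a,\qquad N(G,\eta)\lesssim|F|\delta/\eta .\tag{4}$$

A retained square of side $s$ has at most $2(s/\eta)^a$ retained descendants of side $\eta$. At a lag in $[\ell-\delta,2\ell-\delta)$, with $\ell<r$, there is at most one seed position for each retained $\ell$-square, and it lies in that square's parent. At larger lags there is one point.

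This gives the first bound for seeds when $\eta\ge\ell$. When $\eta<\ell$, the square $Q'$ contains only $O(\max\{1,s/\ell\}^a)$ seed positions, which suffices.

Circles are covered by retained squares when $\eta\ge\delta$. When $\eta<\delta$, the square $Q'$ meets $O(\max\{1,s/\delta\}^a)$ circles, and each needs $O(\min\{s,\delta\}/\eta)$ covering squares. This proves the first bound, and with it the case $a=1$ of a single flash used in Section 5.3.

The second bound follows from $(r/\eta)^a\lesssim|F|\delta/\eta$ when $\eta\ge\delta$, and from counting circles or points otherwise. Since $|F|\delta\lesssim1$ for our parameters, (4) gives (F3) for any single flash of the construction.

The same description shows that a flash with lag $u\in(0,3r)$ has $O(r^2/u^2)$ seed positions.

**A group of squares.** Take $m\le K$ adjacent squares of scale $r$. By the conflict rule, their flashes have starting times separated by at least

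$$\Delta=\max\{r/K,\ r/m^3\}.$$

In particular, each square has $O(1)$ flashes with lag below $3r$.

Apart from at most three, the flashes of the group can be arranged in two sequences whose $j$th terms have lag at least $j\Delta$. By (4), the covering number of the group at scale $\eta$ is at most a constant times

$$\frac{|F|\delta}{\eta}+\sum_{j\ge1}\min\Big\{\frac{r^2}{\eta^2},\frac{r^2}{j^2\Delta^2}\Big\}
\lesssim\frac{|F|\delta}{\eta}+\min\Big\{\frac{r^2}{\Delta\eta},\frac{r^2}{\Delta^2}\Big\}.\tag{5}$$

**The case $a>1$.** The whole strip is one group, with $m=K$ and $\Delta=r^2$. So (5) gives $N(\Gamma_t,\eta)\lesssim1/\eta$.

If $s\le r$, then $Q'$ meets $O(1)$ columns, and (4) gives the local bound. If $s>r$, it meets $O(s/r)$ columns, which contribute

$$O\big((s/r)(r/\eta)^a\big)=O\big((s/\eta)^a\big).$$

**The case $a=1$.** Here $|F|\delta=r$. For a scale with $\eta<r\le s$, divide the columns meeting $Q'$ into groups of at most

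$$m=\big\lfloor\min\{K,\ s/r,\ (r/\eta)^{1/6}\}\big\rfloor$$

adjacent squares. There are $O(s/(rm))$ groups. By (5), each contributes $O(r/\eta+m^6)=O(r/\eta)$. So this scale contributes at most

$$C\,\frac s\eta\Big(\frac1K+\frac rs+\Big(\frac\eta r\Big)^{1/6}\Big).$$

Since $|\Lambda|\le K$, the sum over these scales is $O(s/\eta)$.

Finally, consider scales $r>s$. The square $Q'$ meets only $O(1)$ squares of all these strips together, and (4) handles their flashes. Any other flash can reach $Q'$ only through a seed on the vertical part of its path. Such seeds have abscissas that are multiples of $s$. They lie on $O(1)$ lines through $Q'$ and contribute $O(s/\eta)$.

This proves the local bound. Taking $s=1$ gives the global one. ∎

### 7.3 Connected boundaries

**Proposition 6.** *Let $1<a<2$. Theorem 4(1) remains true, with $M_0$ depending on $a$, if every $\Gamma_t$ must be connected and of length at most $M$.*

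*Proof.* Replace each seed by the remainder of its path to the base line. During a flash, include the full paths. The resulting set is connected and satisfies (F1) and (F2). The field is unchanged, so Section 5.3 applies once the length bound and (F3) are checked.

At lag $u<3r$, the paths of one flash have total length at most

$$C\Big(r+\sum_{\max\{u/2,\delta\}\le\ell\le r}(r/\ell)^a\ell\Big)\lesssim r\Big(\frac r{\max\{u,\delta\}}\Big)^{a-1},$$

where the sum is over dyadic $\ell$. The three nearest flashes, with their circles, have length $O(|F|\delta)=O(1)$. The others have total length

$$O\Big(r\sum_{j\le3K}(K/j)^{a-1}\Big)=O(rK)=O(1),$$

because $a<2$. A connected set of bounded length satisfies the first bound in (F3).

For the local bound, it suffices to verify the first inequality in (4) for one flash, with $\eta\le s\le r$. The circles were treated above. Segments of level $\ell<\eta$ lie in retained $\eta$-squares. Levels $\eta\le\ell\le s$ contribute

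$$O\Big(\sum_\ell(s/\ell)^a\ell/\eta\Big)=O\big((s/\eta)^a\big),$$

because $a>1$. Longer segments lie on one vertical line or on the diagonals $x_1\pm x_2\in s\mathbb Z$. Only $O(1)$ of these lines meet $Q'$. The case $a>1$ of Section 7.2 now gives the local bound. ∎
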